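# Dimension Reduction for Many Assets in Martingale Optimal Transport: Sampling, Factor Models and Robust Index Option Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiew, Lim, Pass and Souza removed one dimension from supermodular vectorial martingale optimal transport (VMOT) with two assets, and showed that their reduction fails for three. We prove an approximate reduction that holds for every number of assets. For a fixed number of dates, the robust price of a Lipschitz option on an index of bounded assets is determined to accuracy $\varepsilon$ by $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ constituents, however large the index is. Moreover, martingale models of the sampled assets extend to an exactly calibrated model of the whole market, in which all assets are conditionally independent given the sample's paths. No supermodularity, irreducibility or regularity of the marginals is required. The theorem also covers options on portfolios of path-dependent single-asset claims. In this class, both the exponent of $\varepsilon$ and the essentially exponential dependence on the number of dates are optimal.

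## 1. Introduction

Let $d$ be the number of assets and $N$ the number of dates, and write $[n]=\{1,\dots,n\}$. For $t\in[N]$ and $i\in[d]$ we are given a law $\mu_{t,i}$ on $\mathbb R$ with finite first moment, increasing in convex order in $t$. A *calibrated model* is an $\mathbb R^d$-valued martingale $X=(X_1,\dots,X_N)$ with $X_{t,i}\sim\mu_{t,i}$. We write $X^i=(X_{1,i},\dots,X_{N,i})$ for the path of asset $i$. The laws of calibrated models form a nonempty convex set $\mathrm{VMT}(\vec\mu)$, compact for the Wasserstein distance $\mathcal W_1$. The VMOT problem is
$$
\text{maximize}\quad \mathbb E_\pi[c(X)]\quad\text{over}\quad \pi\in\mathrm{VMT}(\vec\mu). \tag{1.1}
$$
Financially, the marginals encode vanilla option prices, and (1.1) is the highest price of the payoff $c$ compatible with them. Replacing $c$ by $-c$ gives the lowest.

The obstacle to using (1.1) for index options is its dimension. With one date, the comonotone coupling gives the upper price of a basket call for every $d$ [9]. With several dates, that coupling is generally incompatible with the martingale constraint. Duality and dual attainment are understood [6, 7, 13], but the number of unknowns grows exponentially in $d$. The recent computations of [5] already involve $10^{12}$ paths for two assets and three dates.

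The known structural reductions are limited. Eckstein, Guo, Lim and Obłój [7] treat quadratic costs under a linear increment condition on the marginals. Hiew, Lim, Pass and Souza [8] prove that, for $d=2$ and supermodular costs, the first date can be taken comonotone. They also show that this fails for $d=3$, even for the variance of an equally weighted basket. This leaves the question of whether the problem for a large index has any low-dimensional description.

We show that it does, up to an error that is independent of $d$. One keeps the few assets of large weight, samples $k$ others, and solves VMOT for this small market. For fixed $N$, the price error is $k^{-1/2}$ up to logarithms. The small market also serves as the common factor of a nearly extremal model that matches all $Nd$ marginals exactly.

The closest precedents we know are the subsampling theorems for dense constraint satisfaction [2, 4], which are static, and the subsampling of agents in cooperative control [3]. In VMOT the dynamics of each asset are themselves unknown, and they must satisfy infinitely many calibration constraints in a common filtration.

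The proof borrows several tools:

- causal couplings and their gluing [1, 11];
- Maurey's empirical method [15] and chaining [12], applied recursively along a tree in the spirit of [10];
- preservation of supermodularity under conjugation, as in [8, 16].

The lower bound in $N$ adapts the sum-check protocol [14].

Section 2 states the results and gives examples. Section 3 studies a single-asset dual problem and proves the main theorem. Section 4 contains the counterexamples that establish sharpness, and Section 5 discusses computation. Two auxiliary propositions are proved in the appendices. Throughout, $C$ denotes a positive absolute constant whose value may change.

## 2. Main Theorem and Its Sharpness

**Definition 2.1.** Let $a_1,\dots,a_d>0$ sum to one, and let $L,R\ge1$. Assume $\int|x|\,d\mu_{N,i}\le R$ for all $i$. Let $\psi_i:\mathbb R^N\to\mathbb R^r$ be *features* satisfying
$$
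|\psi_i(x)|\le1,\qquad |\psi_i(x)-\psi_i(y)|\le L\|x-y\|_\infty,
$$
where $|\cdot|$ is the Euclidean norm and $r$ is arbitrary. The *aggregate* is
$$A(X)=\sum_{i=1}^d a_i\psi_i(X^i).$$
An *aggregate cost* is $c=f(A)$ with $f$ 1-Lipschitz.

**Definition 2.2.** Fix $k\ge3$. Put $H=\{i:a_i>1/k\}$ and $\varphi_i=\psi_i\mathbf 1_{\{i\notin H\}}$. Draw $I=(i_1,\dots,i_k)$ independently from the distribution $(a_i)$. The *reduced market* consists of the assets in $H$, with paths $Y^i$, and $k$ further assets, with paths $Y^{(j)}$. The $j$th of these has the marginals of asset $i_j$. The reduced aggregate is
$$
A_I(Y)=\sum_{i\in H}a_i\psi_i(Y^i)+\frac1k\sum_{j=1}^k\varphi_{i_j}(Y^{(j)}).
$$

The reduced market has fewer than $2k$ assets. Our error bound is
$$
\Delta=\frac{\big(C_0\sqrt N\,\log^2(kNLR)\big)^N}{\sqrt k}, \tag{2.1}
$$
where $C_0\ge2$ is an absolute constant. It does not depend on $d$, $r$ or the weights, and it depends on the marginals only through $R$.

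### 2.1. Main Theorem

**Theorem 2.3.** *The constant $C_0$ can be chosen so that the following holds. For each value of $I$, choose any calibrated law $\pi_I$ for the reduced market, and let $Y$ have law $\pi_I$ given $I$. Then there is a calibrated model $X$ of the full market, defined jointly with $(I,Y)$, such that:*

*i) $(X,Y)$ is a martingale for the filtration $\sigma(I,X_s,Y_s:s\le t)$.*

*ii) Given $(I,Y)$, the paths $X^1,\dots,X^d$ are independent, and the law of $(X_s)_{s\le t}$ depends only on $I$ and $(Y_s)_{s\le t}$.*

*iii) $\mathbb E|A(X)-A_I(Y)|\le\Delta$.*

For the consequence on prices, let $\Phi$ be a concave functional on laws on $\mathbb R^r$ that is 1-Lipschitz for $\mathcal W_1$. The case $\Phi(\zeta)=\int f\,d\zeta$ is problem (1.1) with an aggregate cost. Let $P$ be the maximum of $\Phi(\mathrm{Law}\,A(X))$ over calibrated models, and let $P_I$ be the corresponding maximum in the reduced market.

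**Corollary 2.4.**

*i) We have $\mathbb E|P_I-P|\le2\Delta$, and $\mathbb P(|P_I-P|>\Delta+s)\le2e^{-ks^2/2}$ for $s>0$.*

*ii) If every $\pi_I$ is optimal, the model $X$ of Theorem 2.3 has value at least $P-2\Delta$.*

Thus, for $\varepsilon\le1/8$, accuracy $\varepsilon$ is achieved with
$$
k=\varepsilon^{-2}\big(N\log(LR/\varepsilon)\big)^{O(N)}. \tag{2.2}
$$

Index options on unbounded assets are covered as follows. Let
$$
S_t=\sum_i a_iX_{t,i},\qquad S^I_t=\sum_{i\in H}a_iY^i_t+\frac1k\sum_{j:\,i_j\notin H}Y^{(j)}_t .
$$

**Corollary 2.5.** *Suppose $\int|x|^p\,d\mu_{N,i}\le1$ for some $p>1$ and all $i$. Let $|f(s)-f(s')|\le\sum_t\ell_t|s_t-s'_t|$, where $\ell_t\ge0$ and $\sum_t\ell_t=1$. Let $P$ and $P_I$ be the robust upper prices of $f(S_1,\dots,S_N)$ and $f(S^I_1,\dots,S^I_N)$. Take $L=R=1$ in (2.1). If $\Delta\le1$, then*
$$\mathbb E|P_I-P|\le8\Delta^{1-1/p}.$$

For lognormal marginals with uniformly bounded parameters, every $p$ is available after rescaling. The rate for fixed $N$ is then $k^{-1/2+o(1)}$.

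### 2.2. Sharpness

Consider equally weighted markets with $d\ge k$ and the cost $c=|A|$. A *sampling rule of size $k$* sees the marginals and features of $k$ independently and uniformly drawn assets, and returns a number. It may be randomized and may know $d$. The reduced price $P_I$ is one such rule.

**Theorem 2.6.** *There are absolute constants $c_0,C_1,N_0>0$ with the following property. Let $\varepsilon\le1/8$. Suppose a sampling rule of size $k$ has error less than $\varepsilon$, with probability at least $3/4$, in every such market with $N$ dates, $L=2$ and $R=C_1N^2$. Then $k\ge c_0\varepsilon^{-2}$. If $N\ge N_0$, then also*
$$k\ge\exp(c_0N/\log N).$$

By (2.2), the required sample size is therefore $\varepsilon^{-2+o(1)}$ for fixed $N$, and $\exp(N^{1+o(1)})$ for fixed $\varepsilon$. The second lower bound uses path-dependent features. We do not know the optimal dependence on $N$ for plain basket options.

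### 2.3. Motivation and Heuristic

One direction is a law of large numbers: a model of the full market restricts to a model of the sample with nearly the same aggregate. The difficulty is the converse. The reduced model is chosen after the sample is seen, so it can fit its whole flow of information to the sampled smiles. The other assets might be unable to follow it.

We regard the reduced model as a scenario tree and let each asset respond to it separately. After dualizing the marginal constraints, a response is a one-dimensional control problem. Its Bellman operator alternates between averaging over scenarios and conjugating in the price.

Two facts limit the possible overfitting. First, averages can be compressed by sampling. Second, conjugation preserves increasing differences, which confines all value functions between two fixed envelopes. Only polynomially many hedge ratios then need to be tracked, however irregular the dual potentials are. The second fact is the planar phenomenon behind [8], applied here to each asset paired with the common factor.

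### 2.4. Examples of Aggregate Costs

Corollary 2.5 covers basket calls and puts, Asian basket options, and the $N$-period basket caps of [8]. Replacing some assets by their negatives covers long-short baskets.

The table gives further examples, for prices in $[-1,1]$ and up to normalizing constants. Here $b_{ij}=v_i\cdot v_j$ is any correlation matrix.

| Payoff | Formula | Feature $\psi_i(x)$ |
|---|---|---|
| Covariance | $\sum_{i,j}a_ia_jb_{ij}X_{N,i}X_{N,j}$ | $x_Nv_i$ |
| Dispersion call | $(\sum_ia_iX_{N,i}^2-S_N^2-K)^+$ | $(x_N,x_N^2)$ |
| Call on a portfolio of Lipschitz exotics | $(\sum_ia_i\theta_i(X^i)-K)^+$ | $\theta_i(x)$ |

Nonlinear $\Phi$ is also useful. Take $\psi_i(x)=x_N$ and $\Phi(\zeta)=-\mathcal W_1(\zeta,\zeta_0)$. Then $-P$ is the distance from a quoted index law $\zeta_0$ to the laws compatible with the constituents' smiles at all dates.

Worst-of and best-of payoffs are not covered, since a single asset can determine their value.

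## 3. Dual Problem, Uniform Estimate and Proof of the Main Theorem

### 3.1. The Single-Asset Dual Problem

Let $(\mathcal G_t)_{t\in[N]}$ be a filtration. A *response* is a real process $\xi$, specified by its conditional law given $\mathcal G_N$, such that:

- **(R1)** the conditional law of $\xi_{\le t}=(\xi_1,\dots,\xi_t)$ given $\mathcal G_N$ is $\mathcal G_t$-measurable, for every $t$;
- **(R2)** $\xi$ is a martingale for $\mathcal G_t\vee\sigma(\xi_{\le t})$.

Every $(\mathcal G_t)$-martingale is a response.

A *tree* $T$ is a finite filtered probability space with a $\mathcal G_N$-measurable label $Z\in\mathbb R^r$, $|Z|\le1$. Its nodes of depth $t$ are the atoms of $\mathcal G_t$ of positive probability. Its root is the whole space.

Fix a finite set $\Gamma\subset\mathbb R$ and arbitrary functions $u_{t,i}:\Gamma\to\mathbb R$. Fix also a nondecreasing map $\rho:\mathbb R\to\mathbb R$ whose range $D$ has $n$ points. Put $g_i(x)=\varphi_i(\rho(x_1),\dots,\rho(x_N))$ and
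$$
v_i(T)=\max_\xi\ \mathbb E\Big[Z\cdot g_i(\xi)-\sum_{t=1}^Nu_{t,i}(\xi_t)\Big],
$$
where $\xi$ ranges over $\Gamma$-valued responses, with no marginal constraint. The $u_{t,i}$ play the role of static option positions.

**Proposition 3.1.** *For every choice of $\Gamma$, $(u_{t,i})$ and $\rho$ not depending on $I$,*
$$
\mathbb E\sup_T\Big[\frac1k\sum_{j=1}^kv_{i_j}(T)-\sum_{i=1}^da_iv_i(T)\Big]\le\Delta_0:=\frac{\big(C\sqrt N\log^2(kNn)\big)^N}{\sqrt k}.
$$

The supremum includes trees of every size. To prove the proposition, we first compute $v_i$ by dynamic programming. For $w:\Gamma\to\mathbb R$ and $W:\mathbb R\to\mathbb R$, define
$$
w^\sharp(h)=\max_{x\in\Gamma}\{w(x)-hx\},\qquad W^\flat(x)=\inf_{h\in\mathbb R}\{W(h)+hx\}\quad(x\in\Gamma).
$$
Both transforms preserve pointwise order and commute with adding constants. Hence they do not increase uniform distances. If $W$ is an average of functions of the form $w^\sharp$, then $W^\flat$ is finite.

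Fix $i$ and omit it from the notation. For a node $\omega$ of depth $t$ and a rounded past $\sigma\in D^{t-1}$, define backwards
$$
\begin{aligned}
w_\omega(\sigma,x)&=Z(\omega)\cdot\varphi(\sigma,\rho(x))-u_N(x)&&(t=N),\\
w_\omega(\sigma,x)&=\overline W_\omega\big((\sigma,\rho(x)),\cdot\big)^\flat(x)-u_t(x)&&(1\le t<N).
\end{aligned}\tag{3.1}
$$
Here $W_\omega(\sigma,\cdot)=w_\omega(\sigma,\cdot)^\sharp$, and $\overline W_\omega=\sum_{\omega'}\mathbb P(\omega'|\omega)W_{\omega'}$ is the average over the children of $\omega$. Then
$$
v_i(T)=\overline W_{\mathrm{root}}(\varnothing,0). \tag{3.2}
$$

Indeed, (R1) says that a response is generated by first drawing the next node with probabilities $\mathbb P(\omega'|\omega)$, and then drawing the next price from a kernel that may depend on that node. Condition (R2) says that the overall mean of the next price is the current price $x$. Linear programming duality for this one constraint, with multiplier $h$, gives the second line of (3.1). There is no constraint on $\xi_1$, which gives (3.2).

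### 3.2. The Uniform Estimate

Write $w\preceq w'$ if $w'-w$ is nondecreasing on $\Gamma$. The following is a form of the preservation of supermodularity in [8, 16]. Appendix A gives a direct proof.

**Proposition 3.2.**

*i) If $w\preceq w'$, then $(w')^\sharp-w^\sharp$ is nonincreasing.*

*ii) If $W'-W$ is nonincreasing and both transforms are finite, then $W^\flat\preceq(W')^\flat$.*

**Lemma 3.3.** *For each $i$ and $t$ there is a set $\Theta_{t,i}\subset\mathbb R$ of at most $4nNk+1$ points with the following property. Let $W,W'$ be convex combinations of functions $W_\omega$ of asset $i$, taken from nodes of depth $t$ in arbitrary trees. Then, for every $\sigma$,*
$$
\sup_{h\in\mathbb R}|W-W'|(\sigma,h)\le\max_{h\in\Theta_{t,i}}|W-W'|(\sigma,h)+\frac1k .
$$

*Proof.* Let $\kappa(x)\in[n]$ be the rank of $\rho(x)$ in $D$. Define, independently of the tree,
$$
w_N^\pm=\pm2\kappa-u_N,\qquad w_t^\pm=\big((w_{t+1}^\pm)^\sharp\big)^\flat\pm2\kappa-u_t .
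$$
By induction, $0\le w_t^+-w_t^-\le4n(N-t+1)$. We claim that every node of depth $t$ satisfies
$$
w_t^-\preceq w_\omega(\sigma,\cdot)\preceq w_t^+. \tag{3.3}
$$

For $t=N$, this holds because $Z\cdot\varphi(\sigma,\rho(\cdot))$ changes by at most $2(\kappa(y)-\kappa(x))$ between points $x<y$.

Assume (3.3) at depth $t+1$, and put $b_\tau=\overline W_\omega(\tau,\cdot)^\flat$ for $\tau\in D^t$. Applying Proposition 3.2 i), averaging over children, and applying ii) gives
$$
\big((w_{t+1}^-)^\sharp\big)^\flat\preceq b_\tau\preceq\big((w_{t+1}^+)^\sharp\big)^\flat .
$$
Also $|b_\tau-b_{\tau'}|\le2$, since changing the past changes the terminal reward by at most $2$. For $x<y$, take $\tau=(\sigma,\rho(x))$ and $\tau'=(\sigma,\rho(y))$, and write
$$
b_{\tau'}(y)-b_\tau(x)=[b_{\tau'}(y)-b_{\tau'}(x)]+[b_{\tau'}(x)-b_\tau(x)].
$$
The last bracket vanishes if $\kappa(x)=\kappa(y)$, so its absolute value is at most $2(\kappa(y)-\kappa(x))$. This proves (3.3).

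Let $G=(w_t^+)^\sharp-(w_t^-)^\sharp$, which takes values in $[0,4nN]$. By (3.3) and Proposition 3.2 i), the functions $W(\sigma,\cdot)-(w_t^-)^\sharp$ and $(w_t^+)^\sharp-W(\sigma,\cdot)$ are nonincreasing. Their sum is $G$. So for $h<h'$, the first decreases by an amount in $[0,G(h)-G(h')]$. The same holds for $W'$, and therefore
$$
\big|(W-W')(\sigma,h)-(W-W')(\sigma,h')\big|\le|G(h)-G(h')|.
$$
Choose $\Theta_{t,i}$ to contain one point from each nonempty level set of $\lfloor kG\rfloor$. ∎

For a set $B$ in a metric space, let $e_s(B)$ be the infimum of those $\delta$ for which $B$ can be covered by $2^s$ sets of diameter at most $\delta$. Put
$$
\gamma(B)=\max_{s=0,\dots,k}\sqrt{s+1}\;e_s(B).
$$
This quantity does not increase under 1-Lipschitz maps or passage to subsets. Appendix B proves the following standard estimates.

**Proposition 3.4.** *Let $B\subset\mathbb R^m$ be bounded, with the supremum norm.*

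*i) $\gamma(\operatorname{conv}B)\le C(\log k)^{3/2}\sqrt{\log 2m}\;\gamma(B)$.*

*ii) If $m=k$ and $\epsilon_j$ are independent fair signs, then $\mathbb E\sup_{b\in B}\frac1k\sum_j\epsilon_jb_j\le C\gamma(B)\log k/\sqrt k$.*

*iii) If $B=\{(z\cdot y_l)_{l\le m}:|z|\le1\}$ with all $|y_l|\le1$, then $\gamma(B)\le C\sqrt{\log2m}$.*

*Proof of Proposition 3.1.* Fix $I$ and put $\Lambda=\log(kNn)$. Let $\mathcal K_t$ be the set of tuples $(W^{i_j}_\omega)_{j\le k}$, as $\omega$ ranges over the nodes of depth $t$ of all trees. The superscript indicates the asset. Give $\mathcal K_t$ the uniform distance over $(j,\sigma,h)$. Its diameter is at most $2$, because every tuple is within distance $1$ of the tuple obtained from $Z\equiv0$.

The set $\mathcal K_N$ is a 1-Lipschitz image of $\{(z\cdot\varphi_{i_j}(\sigma))_{j\le k,\,\sigma\in D^N}:|z|\le1\}$. Proposition 3.4 iii) gives
$$\gamma(\mathcal K_N)\le C\sqrt{N\Lambda}.$$

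For $t<N$, the recursion (3.1) shows that $\mathcal K_t$ is contained in a 1-Lipschitz image of $\operatorname{conv}\mathcal K_{t+1}$. Let $B$ be the restriction of $\mathcal K_{t+1}$ to the coordinates $(j,\sigma,h)$ with $h\in\Theta_{t+1,i_j}$. There are $m\le kn^N(4nNk+1)$ of these, so $\log2m\le CN\Lambda$.

Restriction is linear. By Lemma 3.3, it reduces distances in $\operatorname{conv}\mathcal K_{t+1}$ by at most $1/k$. Hence
$$
\gamma(\mathcal K_t)\le\gamma(\operatorname{conv}B)+\frac{\sqrt{k+1}}k\le C\sqrt N\Lambda^2\,\gamma(\mathcal K_{t+1})+1 .
$$
Iterating gives
$$\gamma(\mathcal K_1)\le C\sqrt{N\Lambda}\,\big(C\sqrt N\Lambda^2\big)^{N-1}.$$

By (3.2), each vector $(v_{i_j}(T))_{j\le k}$ lies in the convex hull of the evaluations of $\mathcal K_1$ at $(\varnothing,0)$. Taking a convex hull does not change the supremum of a linear functional. Thus Proposition 3.4 ii) yields, for every $I$,
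$$
\mathbb E_\epsilon\sup_T\frac1k\sum_j\epsilon_jv_{i_j}(T)\le\frac{C\Lambda\,\gamma(\mathcal K_1)}{\sqrt k}\le\frac{(C\sqrt N\Lambda^2)^N}{\sqrt k}.
$$
By symmetrization with an independent copy of $I$, the quantity in Proposition 3.1 is at most twice the expectation of the left side. ∎

### 3.3. Proof of the Main Theorem

*Proof of Theorem 2.3.* Work on the canonical space of $(I,Y)$, with $\mathcal G_t=\sigma(I,Y_1,\dots,Y_t)$. Put $\eta=\frac1k\sum_j\varphi_{i_j}(Y^{(j)})$. Steps 1–3 construct responses $\xi^i$ with $\xi^i_t\sim\mu_{t,i}$ such that
$$
\mathbb E\Big|\eta-\sum_ia_i\mathbb E[\varphi_i(\xi^i)\mid\mathcal G_N]\Big|\le\Delta_0+\frac6k. \tag{3.4}
$$

**Step 1: finite approximation.** Choose finite $\sigma$-fields $\mathcal G^m_t\subset\mathcal G_t$ that contain $\sigma(I)$, increase in both $t$ and $m$, and generate $\mathcal G_t$ as $m\to\infty$. Then $Y^m_t=\mathbb E[Y_t|\mathcal G^m_t]$ is a $(\mathcal G^m_t)$-martingale, and $Y^m_t\to Y_t$ in $L^1$.

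Let $\Gamma$ be the finite set of values of the coordinates of $Y^m$. Define
$$
\nu^m_{t,i}=\frac1{ka_i}\sum_{j=1}^k\mathbb P\big(i_j=i,\ Y^{m,(j)}_t\in\cdot\,\big). \tag{3.5}
$$
For fixed $i$, these are the marginals of a mixture of martingale laws. They converge to $\mu_{t,i}$ in $\mathcal W_1$, and Jensen's inequality gives $\int|x|\,d\nu^m_{N,i}\le R$.

Let $\rho$ be rounding to a nearest point of $(Lk)^{-1}\mathbb Z\cap[-Rk,Rk]$. Then $n\le3LRk^2$, so $\log(kNn)\le4\log(kNLR)$. For any martingale $\xi$ with $\mathbb E|\xi_N|\le R$, Doob's inequality gives
$$
\mathbb E|\varphi_i(\xi)-g_i(\xi)|\le\frac1k+2\,\mathbb P\big(\max_t|\xi_t|>Rk\big)\le\frac3k. \tag{3.6}
$$

**Step 2: the finite problem.** Fix $m$. Let $\mathcal R_i$ be the set of responses to $(\mathcal G^m_t)$ with marginals $\nu^m_{t,i}$. Viewed as a set of kernels, it is a compact polytope. It is nonempty, since it contains a martingale with these marginals that is independent of $\mathcal G^m_N$.

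Put $\tilde\eta=\frac1k\sum_jg_{i_j}(Y^{m,(j)})$. The finite-dimensional minimax theorem gives
$$
\begin{aligned}
&\min_{\xi^i\in\mathcal R_i,\ i\in[d]}\mathbb E\Big|\tilde\eta-\sum_ia_i\mathbb E[g_i(\xi^i)|\mathcal G^m_N]\Big|\\
&\qquad=\max_{|Z|\le1}\Big\{\mathbb E[Z\cdot\tilde\eta]-\sum_ia_i\max_{\xi\in\mathcal R_i}\mathbb E[Z\cdot g_i(\xi)]\Big\},
\end{aligned}\tag{3.7}
$$
where $Z$ is $\mathcal G^m_N$-measurable.

Fix such a $Z$. Conditioning on $I$ produces a tree $T_I$. Since $I$ is $\mathcal G_1^m$-measurable, a response on the whole space is the same as a choice of response on each of these trees. Linear programming duality for the marginal constraints therefore provides $u_{t,i}:\Gamma\to\mathbb R$ with
$$
\max_{\xi\in\mathcal R_i}\mathbb E[Z\cdot g_i(\xi)]=U_i+\mathbb E\,v_i(T_I),\qquad U_i=\sum_t\int u_{t,i}\,d\nu^m_{t,i}.
$$
The constraints concern the unconditional marginals. Hence the multipliers are deterministic: they do not depend on the realized sample.

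On the other hand, $Y^{m,(j)}$ is itself a response on $T_I$. The definition of $v_{i_j}$ and (3.5) give
$$
\mathbb E[Z\cdot\tilde\eta]\le\sum_ia_iU_i+\mathbb E\,\frac1k\sum_jv_{i_j}(T_I).
$$
The terms $U_i$ cancel in (3.7), and Proposition 3.1 bounds what remains by $\Delta_0$. Applying (3.6) to both the responses and the sampled paths, we obtain $\xi^{m,i}\in\mathcal R_i$ such that
$$
\mathbb E\Big|\frac1k\sum_j\varphi_{i_j}(Y^{m,(j)})-\sum_ia_i\mathbb E[\varphi_i(\xi^{m,i})|\mathcal G^m_N]\Big|\le\Delta_0+\frac6k. \tag{3.8}
$$

**Step 3: passage to the limit.** Regard the kernel of $\xi^{m,i}$ as a kernel on the original space. The laws of $(I,Y,\xi^{m,i})$ are tight, and the coordinates of $\xi^{m,i}$ are uniformly integrable. Along a subsequence these laws converge, for every $i$, to the law of some $(I,Y,\xi^i)$. The marginals of $\xi^i$ are exactly $\mu_{t,i}$.

Because the law of $(I,Y)$ is fixed,
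$$
\mathbb E[V\theta(\xi^{m,i})]\to\mathbb E[V\theta(\xi^i)] \tag{3.9}
$$
for bounded $\mathcal G_N$-measurable $V$ and continuous $\theta$ of at most linear growth. To see this, truncate $\theta$ using uniform integrability, and approximate $V$ in $L^1$ by bounded continuous functions.

For bounded continuous $\theta$, the identity
$$\mathbb E\big[(V-\mathbb E[V|\mathcal G_t])\,\theta(\xi^{m,i}_{\le t})\big]=0$$
passes to the limit. This proves (R1). If $V$ is $\mathcal G^{m_0}_t$-measurable and $m\ge m_0$, then
$$\mathbb E\big[V\theta(\xi^{m,i}_{\le t})(\xi^{m,i}_{t+1}-\xi^{m,i}_t)\big]=0.$$
Passing to the limit and using a monotone class argument proves (R2).

Finally, pair the vector inside (3.8) with any $\mathcal G_N$-measurable $Z$ satisfying $|Z|\le1$. Let $m\to\infty$, using (3.9) and $Y^m\to Y$. Taking the supremum over $Z$ gives (3.4).

**Step 4: gluing.** For $i\in H$, set $X^i=Y^i$, which is a calibrated response. For $i\notin H$, draw $X^i$ from the kernel of $\xi^i$, independently given $\mathcal G_N$. This gives ii) and all the marginals.

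Let $V$ be bounded and $\mathcal G_t$-measurable, and let $\theta_l$ be a bounded function of $X^l_{\le t}$ for each $l$. Conditional independence gives
$$
\mathbb E\Big[V\prod_l\theta_l\,(X_{t+1,i}-X_{t,i})\Big]
=\mathbb E\Big[V\prod_{l\ne i}\mathbb E[\theta_l|\mathcal G_N]\;\theta_i\,(X_{t+1,i}-X_{t,i})\Big].
$$
By (R1), the conditional expectations on the right are $\mathcal G_t$-measurable. The expression therefore vanishes by (R2). The same argument, conditioning all the $\theta_l$, applies to the increments of $Y$. This proves i).

The assets in $H$ cancel from $A(X)-A_I(Y)$. For the others, conditional independence gives
$$
\mathbb E\Big|\sum_{i\notin H}a_i\big(\varphi_i(X^i)-\mathbb E[\varphi_i(X^i)|\mathcal G_N]\big)\Big|^2\le\sum_{i\notin H}a_i^2\le\frac1k .
$$
Together with (3.4), this yields $\mathbb E|A(X)-A_I(Y)|\le\Delta_0+6/k+k^{-1/2}$. This is at most $\Delta$ when $C_0$ is large enough. ∎

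*Proof of Corollary 2.4.* Choose optimal laws $\pi_I$ and extend them by Theorem 2.3. Concavity and the Lipschitz property of $\Phi$ give
$$
\mathbb EP_I\le\Phi(\mathrm{Law}\,A_I(Y))\le\Phi(\mathrm{Law}\,A(X))+\Delta\le P+\Delta. \tag{3.10}
$$

Conversely, let $X^*$ be an optimal model of the full market, independent of $I$. Its coordinates in $H$ and in $I$ form a calibrated reduced model $Y^*$. Given $X^*$, the vectors $\varphi_{i_j}(X^{*,i_j})$ are independent, bounded by one, and have mean $\sum_ia_i\varphi_i(X^{*,i})$. Hence
$$
\mathbb E(P-P_I)^+\le\mathbb E|A(X^*)-A_I(Y^*)|\le k^{-1/2}. \tag{3.11}
$$
Since $\Delta\ge2k^{-1/2}$, inequalities (3.10) and (3.11) give $\mathbb E|P_I-P|\le2\Delta$, $|\mathbb EP_I-P|\le\Delta$, and ii).

Changing one $i_j$ changes $P_I$ by at most $2/k$: replace that asset by an independent martingale with the new marginals. The bounded differences inequality then gives $\mathbb P(|P_I-\mathbb EP_I|>s)\le2e^{-ks^2/2}$. ∎

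*Proof of Corollary 2.5.* For $M\ge1$, let $\psi_i(x)$ be the projection of $x_N/M$ onto $[-1,1]$. We have $\int(|x|-M)^+d\mu_{N,i}\le M^{1-p}$. Extending optimal reduced models by Theorem 2.3 therefore gives
$$\mathbb E|S_N-S^I_N|\le M\Delta+2M^{1-p}.$$
Since $S-S^I$ is a martingale, the same bound holds at every date. Thus $\mathbb EP_I-P\le M\Delta+2M^{1-p}$.

Restricting an optimal full model, as in (3.11), gives $\mathbb E(P-P_I)^+\le Mk^{-1/2}+2M^{1-p}$. Consequently $\mathbb E|P_I-P|\le2M\Delta+6M^{1-p}$. Take $M=\Delta^{-1/p}$. ∎

## 4. Counterexamples to Stronger Reductions

The two examples in this section prove Theorem 2.6. In both, the weights are equal and $c=|A|$.

### 4.1. The Dependence on the Accuracy

**Example 4.1.** Let a fraction $\theta$ of the assets be fair $\pm1$ coins that do not move after the first date, and let the rest be zero. Let $\psi_i(x)$ be the projection of $x_N$ onto $[-1,1]$. Making all the coins equal shows that $P=\theta$.

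An accurate rule must distinguish $\theta=1/2$ from a rational $\theta\in[1/2+2\varepsilon,1/2+3\varepsilon]$, where $d$ is the same in both markets and arbitrarily large. The two laws of its observations must then be at total variation distance at least $1/2$. Pinsker's inequality bounds that distance by $C\varepsilon\sqrt k$. Hence $k\ge c_0\varepsilon^{-2}$.

### 4.2. The Dependence on the Number of Dates

**Example 4.2.** Let $m$ be large. Choose $q=2^s$ with $8(m+1)\le q<16(m+1)$, and a prime $p$ with $q+1<p\le2q+2$.

*The marginals.* Consider a walk started at zero, with $m$ rounds of $s+1$ independent steps. The first step of round $t$ is $\pm2b_t$, where the sign is fair and $b_t$ is uniform on $\{0,\dots,p-1\}$. The other $s$ steps are fair $\pm1$ coins, which encode a number $\lambda_t\in\{2,\dots,q+1\}\subset\mathbb F_p$. Give every asset the marginals of this walk. There are $m(s+1)$ dates, and $R=O(m^2)$.

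In any calibrated model, an increment at a coin date is an odd integer. Its second moment is $1$, by the martingale property and the marginals. It therefore equals $\pm1$, and it is fair given the past of all assets. The first increment of each round is even, and we define $b_t\in\mathbb F_p$ as half its absolute value, modulo $p$.

Thus each asset has its own variables $(b_t,\lambda_t)$. Its $\lambda_t$ is uniform given the joint past through the first step of round $t$. Its $b_1$ is uniform, by the first marginal.

*The features.* Each asset carries a label $\alpha\in\{0,1\}^m$. Its *record* is
$$
\Big(\lambda_1,\dots,\lambda_m,\ \sum_{t=1}^mb_t(\lambda_t-\alpha_t)\Big)\in\mathbb F_p^{m+1}.
$$
On integer paths $z$ of the form just described, let $\psi_\alpha(z)$ be the standard basis vector indexed by the record. Extend it by
$$\psi_\alpha(x)=\sum_z(1-2\|x-z\|_\infty)^+\psi_\alpha(z).$$
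At most one term is nonzero, so $|\psi_\alpha|\le1$ and we can take $L=2$. The aggregate $A$ is the vector of frequencies of the records.

**Claim 1.** *If the assets form pairs whose labels differ exactly in the first bit, then $P\le3/4$.*

Take a pair with $\alpha_1=0$ and $\alpha'_1=1$. Using the coins of the first asset, put
$$
\delta_1=(b_1-b'_1)\lambda_1+b'_1,\qquad \delta_t=\delta_{t-1}+(b_t-b'_t)(\lambda_t-\alpha_t)\quad(t\ge2).
$$
Equal records imply $\delta_m=0$. If $b_1'\ne0$, then $\delta_1$ is a nonzero affine polynomial in $\lambda_1$. If $\delta_{t-1}\neq0$, the same holds for $\delta_t$ as a polynomial in $\lambda_t$. In either case the conditional probability of vanishing is at most $1/q$. The records therefore agree with probability at most $1/p+m/q\le1/8$.

Now $|A|^2$ is at most the largest frequency. That frequency is at most $1/2$ plus half the fraction of agreeing pairs. Hence $\mathbb E|A|^2\le9/16$, which proves the claim.

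**Claim 2.** *If no two labels are at Hamming distance one, then $P=1$.*

Choose $F:\{0,1\}^m\to\mathbb F_p$ uniformly among the functions that vanish at every label, and extend it multilinearly to $\mathbb F_p^m$. Give all assets the same coins and signs, independent of $F$. An asset with label $\alpha$ uses
$$
b_t=F(\lambda_{<t},1,\alpha_{>t})-F(\lambda_{<t},0,\alpha_{>t}).
$$
Every increment carries a fresh fair sign, so the assets form a joint martingale. The sum in the record telescopes to $F(\lambda)-F(\alpha)=F(\lambda)$. All records agree, and $|A|=1$.

It remains to check calibration. Let $\alpha^{(l)}$ be $\alpha$ with bit $l$ flipped. None of these points is a label, so the values $F(\alpha^{(l)})$ are independent and uniform. Condition on the coins, the signs and all other values of $F$. Then $b_t$ is an affine function of $F(\alpha^{(1)}),\dots,F(\alpha^{(t)})$.

Up to sign, the coefficient of $F(\alpha^{(t)})$ is a product of factors $\lambda_l$ or $1-\lambda_l$, and is therefore nonzero. This triangular system makes $(b_1,\dots,b_m)$ uniform on $\mathbb F_p^m$. Each asset thus has the law of the reference walk, which proves the claim.

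*Two markets that a small sample cannot distinguish.* Let $d=2\lfloor2^{m/3}\rfloor$. We may assume $k\le d$, since otherwise the bound below already holds.

In the first market, choose $d$ independent uniform labels. By Claim 2, $P=1$ with probability at least $1-d^2m2^{-m}=1-o(1)$. In the second market, choose $d/2$ independent uniform labels and pair each with its first-bit flip. By Claim 1, $P\le3/4$.

Group the asset indices into the same pairs in both markets. With probability at least $1-k^2/d$, the $k$ sampled indices lie in distinct pairs. On this event the observed labels are independent and uniform in either market. The two laws of the observations are therefore at total variation distance at most $k^2/d$.

An accurate rule returns more than $7/8$ with probability at least $3/4-o(1)$ in the first market, and at most $1/4$ in the second. Hence $k^2/d\ge1/2-o(1)$, and $k\ge2^{m/6-1}$ for large $m$.

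Given a large $N$, take the largest $m$ with $m(s+1)\le N$ and keep the assets constant at the remaining dates. Then $m\ge N/(C\log N)$. This completes the proof of Theorem 2.6. ∎

## 5. Numerical Implications

Suppose each marginal has at most $n$ atoms. The path formulation of (1.1) is a linear program with up to $n^{Nd}$ unknowns. For $d=2$, the reduction in [8] saves one factor of order $n$.

For an aggregate cost, the reduced problem has at most $n^{2Nk}$ unknowns, with $k$ given by (2.2). It is again a VMOT problem, so the existing solvers [6, 7, 8] apply to it. For fixed $N,L,R$ and $\varepsilon$, the robust price is thus approximated by a linear program of size polynomial in $n$ and independent of $d$.

The constant in (2.1) is large, and we do not claim a practical speed-up for currently traded indices. Corollary 2.4 shows that, at fixed accuracy and number of dates, the size of the problem to be solved stays bounded as the number of assets grows.

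## Appendix A. Proof of Proposition 3.2

i) Let $h<\tilde h$. Let $y$ attain $(w')^\sharp(\tilde h)$ and let $x$ attain $w^\sharp(h)$. We must show that
$$
(w')^\sharp(h)+w^\sharp(\tilde h)\ge w'(y)-\tilde hy+w(x)-hx .
$$
If $y\ge x$, test the two maxima on the left at $y$ and $x$ respectively. The surplus is $(\tilde h-h)(y-x)\ge0$. If $y<x$, test them at $x$ and $y$. The surplus is $(w'-w)(x)-(w'-w)(y)\ge0$.

ii) Let $x<y$. It suffices to show, for all $h$ and $\tilde h$, that
$$
(W')^\flat(x)+W^\flat(y)\le W'(h)+hy+W(\tilde h)+\tilde hx .
$$
If $\tilde h\le h$, test the two infima at $h$ and $\tilde h$, and use $(h-\tilde h)(y-x)\ge0$. If $\tilde h>h$, test them at $\tilde h$ and $h$, and use $(W'-W)(\tilde h)\le(W'-W)(h)$. ∎

## Appendix B. Proof of Proposition 3.4

We use the standard fact that the expected maximum of $M$ centered sub-Gaussian variables, each with variance proxy $\tau^2$, is at most $\tau\sqrt{2\log M}$.

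Fix $\gamma>\gamma(B)$. For each $l\ge0$ with $2^l\le k$, choose $B_l\subset B$ of cardinality at most $2^{2^l-1}$ and a map $p_l:B\to B_l$ with $\|b-p_lb\|_\infty\le\gamma2^{-l/2}$. The set $B_0$ is a single point.

For $l\ge1$, let $E_l=\{p_lb-p_{l-1}b:b\in B\}$. It has at most $2^{2^{l+1}}$ elements, each of norm at most $3\gamma2^{-l/2}$. Whenever $2^J\le k$,
$$
B\subset B_0+E_1+\dots+E_J+\{y:\|y\|_\infty\le\gamma2^{-J/2}\}. \tag{B.1}
$$

i) A point of $\operatorname{conv}E_l$ is the mean of a random element of $E_l$. Average $2^{J-l}$ independent copies of that element. By Hoeffding's lemma and the maximal inequality, the expected supremum-norm error is at most $3\gamma2^{-J/2}\sqrt{2\log2m}$, so some average achieves this bound. There are at most $2^{2^{J+1}}$ possible averages.

By (B.1), $\operatorname{conv}B$ is therefore covered by $2^{J2^{J+1}}$ sets of diameter at most
$$C(J+1)\gamma2^{-J/2}\sqrt{\log2m}.$$
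Given $0\le s\le k$, take the largest $J\ge0$ with $J2^{J+1}\le s$. Then $2^J\le k$ and $2^{-J/2}\le2\sqrt{(J+1)/(s+1)}$. This proves i).

ii) Take $J=\lfloor\log_2k\rfloor$ in (B.1). The point $B_0$ contributes zero in expectation. By the maximal inequality, each $E_l$ contributes at most
$$3\gamma2^{-l/2}\sqrt{2\log|E_l|/k}\le6\gamma/\sqrt k.$$
The remainder contributes at most $\gamma\sqrt{2/k}$. Summing proves ii).

iii) We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [12, Section 3.3]. It states that, for any seminorm $\|\cdot\|$ on $\mathbb R^r$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|g\|/\delta)^2)$ sets of $\|\cdot\|$-diameter at most $\delta$, where $g$ is a standard Gaussian vector.

For $\|z\|=\max_l|z\cdot y_l|$ we have $\mathbb E\|g\|\le\sqrt{2\log2m}$. Thus $e_s(B)\le C\sqrt{\log(2m)/s}$ for $s\ge1$, while $e_0(B)\le2$. ∎
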